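\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\tP}{\widetilde P}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\sink}{\mathsf{sink}}

\title{The Sample Complexity of Grossly Misspecified Linear Transition Models with a Generative Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for reinforcement learning with linear features are fragile under misspecification. Suppose that the transition kernel of a discounted Markov decision process (MDP) is within $\ell_1$ distance $\xi$ of a linear transition model with $K$ features. The known error bounds contain a term of order at least $\xi H^2$, where $H=1/(1-\gamma)$, and are vacuous once $\xi$ exceeds $1/H$. This paper determines what the features are worth at the other end of the scale, $1\le\xi<2$, where the linear model may get most of every transition distribution wrong. We study planning from a given state with a generative model, $A$ actions and arbitrarily many states. For every fixed $\xi\in[1,2)$, all large $H$ and $2\le K\le\sqrt H$, the minimax sample complexity of reaching accuracy $\varepsilon\le H/9$ is
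\[
A^{\Theta\left(K\log H+\log(H/\varepsilon)\right)}.
\]
There is thus no error floor and no exponential dependence on the horizon, but the feature dimension moves into the exponent. With two actions and $\xi=\varepsilon=1$, order $H^K$ samples are already necessary. The lower bound holds with anchor state-action pairs, and the upper bound does not need them.
\end{abstract}

\section{Introduction}

There are two standard ways to solve a large MDP from a simulator without paying for the number of states.
\begin{itemize}
\item Tree search assumes nothing about the dynamics. It reaches any accuracy, but its cost is exponential in the effective horizon $H=1/(1-\gamma)$, and in general this cannot be avoided \cite{KMN02}.
\item Feature-based methods assume that the dynamics are linear in $K$ known features. Their cost is polynomial, but their accuracy is limited by the quality of the features.
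\end{itemize}

Wang, Yan and Fan \cite{WYF21} give a sharp account of the second approach. For the linear transition model with anchor state-action pairs \cite{YW19}, they prove that model-based planning needs $\widetilde O(KH^3/\varepsilon^2)$ samples and Q-learning needs $\widetilde O(KH^4/\varepsilon^2)$. They also allow every row of the true kernel to be at $\ell_1$ distance $\xi$ from the linear model. Their two error bounds then grow by $22\xi H^2$ and $6\gamma\xi H^2$, respectively \cite[Theorems 3 and 4]{WYF21}.

Values lie in $[0,H]$, so these bounds say nothing unless $\xi\lesssim1/H$. The hypothesis, however, restricts the MDP for every $\xi<2$, because two distributions at $\ell_1$ distance $\xi$ still share mass
\[
\alpha:=1-\xi/2 .
\]
We call $\alpha$ the \emph{overlap}. This leads to the following question.
\begin{quote}
\emph{How far can stability under misspecification be pushed? Does a linear model that captures only a small fixed fraction of each transition still remove the exponential cost of planning, and at what price?}
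\end{quote}

\paragraph{Our contributions.}
We consider planners that may call the generative model while they act. Without this freedom, the term $\xi H^2$ cannot be improved (Proposition~\ref{prop:floor}).
\begin{itemize}
\item For every fixed $\xi\in[1,2)$ and $2\le K\le\sqrt H$, we construct MDPs satisfying the hypotheses of \cite[Theorem 3]{WYF21} on which any planner needs
\[
A^{\Omega(K\log H+\log(H/\varepsilon))}
\]
samples. In particular, no bound of the form $f(K,A)\,(H/\varepsilon)^{O(1)}$ is possible, whatever the function $f$.
\item For every fixed $\xi<2$, we give a planner that reaches any accuracy $\varepsilon$ with
\[
A^{O(K\log H+\log(H/\varepsilon))}
\]
samples. To our knowledge, no bound that is independent of the number of states and subexponential in $H$ was known for $\xi\ge1$, even with $K=1$.
\end{itemize}
So any fixed positive overlap makes the sample complexity polynomial in the horizon. When the overlap is at most one half, the degree of the polynomial is $\Theta(K\log A)$.

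\section{Problem formulation}

\paragraph{Discounted MDPs.}
An MDP consists of a finite state space $\cS$, an action space $\cA=[A]$ with $A\ge2$, a kernel $P$, a reward $r:\cS\times\cA\to[0,1]$ and a discount factor $\gamma\in[1/2,1)$. Thus $H\ge2$. For a pair $x=(s,a)$ we write $P_x=P(\cdot\,|\,s,a)$, and for $V:\cS\to\mathbb R$ we write $PV$ for the function $x\mapsto P_xV=\sum_{s'}P(s'|x)V(s')$. The value of a policy $\pi$ is $V^\pi$. The optimal value $V^\star$ is the fixed point of the Bellman operator
\[
(\cT V)(s)=\max_a\,\{r(s,a)+\gamma P_{s,a}V\}.
\]

\paragraph{Misspecified linear transition model.}
A feature map $\phi:\cS\times\cA\to\mathbb R^K$ is given. As in \cite{WYF21}, the reward is known and otherwise arbitrary.

\begin{assumption}\label{ass}
There is an unknown transition kernel of the form $\tP(s'|x)=\sum_{k=1}^K\phi_k(x)\psi_k(s')$ such that $\|P_x-\tP_x\|_1\le\xi$ for all $x$. Equivalently,
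\[
\sum_{s'}\min\{P(s'|x),\tP(s'|x)\}\ge\alpha=1-\xi/2\qquad\text{for all }x.
\]
\end{assumption}

The features \emph{have anchors} if there are $K$ pairs with linearly independent features whose convex hull contains every $\phi(x)$. This is the additional hypothesis of \cite{WYF21}.

\begin{example}[Contamination]
Assumption~\ref{ass} holds if $P=\alpha\tP+(1-\alpha)P'$ for an arbitrary kernel $P'$.
\end{example}

\begin{example}[Bounded density]\label{ex:density}
It also holds if $P\le\tP/\alpha$ entrywise. Here two pairs with identical features may have disjoint sets of successors as soon as $\alpha\le1/2$.
\end{example}

\paragraph{Planning with a generative model.}
A \emph{call} at a pair $x$ returns an independent sample from $P_x$. Calls may be made adaptively and at any pairs. The algorithms of \cite{WYF21} stop sampling and then output a policy for all states at once. For that protocol, the following simple observation shows that their misspecification term is optimal. It is proved in Appendix~\ref{app:floor}.

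\begin{proposition}\label{prop:floor}
Let $\xi\in(0,2)$ and $K=A=2$. Consider any algorithm that, on MDPs with $M+2$ states, makes at most $M/2$ calls and then outputs a stationary policy $\widehat\pi$ as a table. There is an MDP satisfying Assumption~\ref{ass}, with anchors and a known initial state $s_0$, on which
$V^\star(s_0)-\mathbb E V^{\widehat\pi}(s_0)\ge\frac{\gamma^2}{28}\min\{\xi H^2,H\}$.
\end{proposition}

We therefore use the protocol of \cite{KMN02}, in which the generative model remains available when an action has to be chosen.

\begin{definition}\label{def}
An \emph{$\varepsilon$-planner with budget $n$} is given $\cS,\cA,r,\gamma,\phi,\xi$ and a state $s_0$. After at most $n$ calls, it returns a number $\widehat V$ and a randomized rule $\widehat\pi$ that selects an action at any given state using at most $n$ fresh calls. With probability at least $2/3$, these must satisfy
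\[
|\widehat V-V^\star(s_0)|\le\varepsilon\qquad\text{and}\qquad V^{\widehat\pi}(s_0)\ge V^\star(s_0)-\varepsilon .
\]
The sample complexity $N=N(K,A,H,\xi,\varepsilon)$ is the smallest budget that suffices for all MDPs satisfying Assumption~\ref{ass}, with any finite number of states.
\end{definition}

\section{A lower bound}

\subsection{The hard instances}\label{sec:hard}

Let $\xi\in[1,2)$ and $K\ge2$. Put $\tau=\xi/2=1-\alpha$ and $L=\lfloor1/\alpha\rfloor\ge2$. The construction depends on integers $\ell\ge1$ and $\ell'\ge0$, and on a large integer $M$.

\paragraph{What the planner sees.}
The states are $s_0$, disjoint blocks $\cB_1,\dots,\cB_{K-1}$ of size $M^3$, and two absorbing states $\goal$ and $\sink$. The reward is $1$ at $\goal$ and $0$ elsewhere. Action $A$ is called \emph{exit}. The features are standard basis vectors:
\[
\phi(s_0,a)=e_1,\qquad \phi(\goal,a)=\phi(\sink,a)=e_K,\qquad
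\phi(s,a)=\begin{cases}e_u,&s\in\cB_u,\ a<A,\\ e_{u+1},&s\in\cB_u,\ a=A.\end{cases}
\]
They clearly have anchors. Let $\mu_u$ be uniform on $\cB_u$ for $u<K$, and let $\mu_K=\delta_{\sink}$. In the \emph{null MDP}, a pair with feature $e_u$ at a non-absorbing state moves according to $\mu_u$. There $V^\star(s_0)=0$.

\paragraph{What is hidden.}
Block $u$ has \emph{positions} $0,1,\dots,c_u$, where $c_u=(L-1)\ell$ for $u<K-1$ and $c_{K-1}=(L-1)\ell+\ell'$. The $L-1$ positions $0,\ell,\dots,(L-2)\ell$ are \emph{checkpoints}, and $\underline c$ denotes the largest checkpoint not exceeding $c$.

For each position $(u,c)$, draw $M$ independent uniform states of $\cB_u$. They are the \emph{members} of that position, and $\nu_{u,c}$ is their empirical distribution. Put $\nu_{K,0}=\delta_{\goal}$. For each $c<c_u$, draw an independent uniform \emph{key} $\kappa_{u,c}\in[A-1]$. The \emph{planted MDP} differs from the null MDP in the following rows:
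\[
P_{s,a}=\begin{cases}
\nu_{1,0},& s=s_0,\\
\tau\,\nu_{u,c+1}+\alpha\,\nu_{u,\underline c},& s\text{ a member of }(u,c),\ c<c_u,\ a=\kappa_{u,c},\\
\nu_{u+1,0},& s\text{ a member of }(u,c_u),\ a=A.
\end{cases}
\]
With probability $1-O(1/M)$ all members are distinct. Otherwise, a state drawn more than once follows the rule of its smallest position.

In words, the correct key advances one position with probability $\tau$ and otherwise falls back to the last checkpoint. A wrong action loses all progress.

\subsection{Main results}

\begin{theorem}\label{thm:lower}
Let $\xi\in[1,2)$, $K\ge2$, $H\ge4K/\alpha^2$ and $0<\varepsilon\le H/9$. Set
\begin{equation}\label{eq:ell}
\ell=\left\lfloor\frac{\log(\alpha^2H/K)}{\log(1/(\gamma\tau))}\right\rfloor,\qquad
\ell'=\left\lfloor\frac{\log(H/(9\varepsilon))}{\log(1/(\gamma\tau))}\right\rfloor .
\end{equation}
Then, even if the features have anchors and only the estimate $\widehat V$ is required,
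\begin{equation}\label{eq:lower}
N\ \ge\ \tfrac13\,(A-1)^{(K-1)(L-1)\ell+\ell'}\,(2/\xi)^{(K-1)\ell+\ell'} .
\end{equation}
In particular,
\begin{equation}\label{eq:lowerlog}
\log(3N)\ge\frac1{72}\left[\Big(1+\frac{\log(A-1)}{\alpha^2}\Big)K\log\frac{\alpha^2H}{K}
+\Big(1+\frac{\log(A-1)}{\alpha}\Big)\log\frac{H}{9\varepsilon}\right].
\end{equation}
\end{theorem}

The theorem is proved in Appendix~\ref{app:lower}. We record three consequences.
\begin{itemize}
\item \emph{Each feature costs a power of the horizon.} Take $\xi=\varepsilon=1$, fix $K$ and $A$, and let $H\to\infty$. Both $\ell$ and $\ell'$ equal $\log_2H-O(1)$, so
\[
N=\Omega\big(H^{K\log_2(2A-2)}\big).
\]
With two actions this is $\Omega(H^K)$, against $\widetilde O(KH^3)$ for an exact model.
\item \emph{Vanishing overlap.} If $A\ge3$, $K\le H/16$ and $\alpha=2\sqrt{K/H}$, then \eqref{eq:lowerlog} gives $N=A^{\Omega(H)}$. An overlap of order $\sqrt{K/H}$ therefore does not prevent an exponential cost.
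\item \emph{Acting is about as hard as estimating.} If only the guarantee on $\widehat\pi$ is required, the proof shows that the budget $n$ satisfies $2n+1\ge\varepsilon H^{-2}$ times the right side of \eqref{eq:lower}.
\end{itemize}

\section{A planner that matches the lower bound}

\subsection{The planner}

The value $V^\star$ need not be close to any function of the rewards and features at the current state. Our main technical result is that it is close to one of a limited number of formulas that can be evaluated by lookahead. Throughout, $C$ denotes a universal constant.

\begin{proposition}\label{prop:list}
Let $\xi\in[0,2)$ and $\zeta\in(0,1]$, and put
\[
E=\log A\,\big(K\alpha^{-5}\log H+\alpha^{-3}\log(H/\zeta)\big).
\]
From $r,\gamma,\phi,\xi,\zeta$ alone one can write down a finite list $\cF$ of formulas. Each defines, in terms of the unknown kernel $P$, a function $U:\cS\to[0,H]$, and the following hold.
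\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass}, some $U^\star\in\cF$ satisfies $V^\star-\zeta\le U^\star\le V^\star$ at every state.
\item[(b)] $\log|\cF|\le e^{CE}$.
\item[(c)] For any state $s$ and any $\epsilon\in(0,1]$, at most $e^{CE}\epsilon^{-3}$ calls in total give estimates of $U(s)$ and $P_{s,a}U$ for all $U\in\cF$ and $a\in\cA$, each with root mean square error at most $\epsilon$.
\end{enumerate}
\end{proposition}

It remains to pick a good formula from the list. We do this by optimistic elimination, following \cite{MFR24}. Let $\pi_U$ be the rule that, at state $s$, estimates every $r(s,a)+\gamma P_{s,a}U$ with root mean square error $\zeta/(2A)$ and plays the action with the largest estimate. Set
\begin{equation}\label{eq:par}
\begin{gathered}
\zeta=\frac{\varepsilon}{36H},\qquad T_0=\Big\lceil H\log\frac{8H^2}{\varepsilon}\Big\rceil,\qquad
\eta=\frac{\varepsilon}{8HT_0},\qquad h_0=\Big\lceil\frac1\alpha\log\frac4\eta\Big\rceil,\\
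R=\Big\lceil\frac{2(K+1)A^{h_0}}{\eta}\Big\rceil,\qquad
n_0=\Big\lceil\frac{4R}{\eta}\log(9R|\cF|)\Big\rceil .
\end{gathered}
\end{equation}
Let $d_U$ be the law of $s_h$ when $\pi_U$ is run from $s_0$ and $h$ is uniform on $\{0,\dots,T_0-1\}$.

\begin{algorithm}[h]
\caption{Planning by elimination over lookahead formulas}\label{alg}
\begin{algorithmic}
\STATE Estimate $U(s_0)$ to within $\zeta$ for all $U\in\cF$. Declare all formulas active.
\FOR{$i=1,\dots,R$}
\STATE Let $U_i$ be the active formula with the largest estimate at $s_0$ (any formula if none is active).
\STATE Draw $n_0$ independent states from $d_{U_i}$.
\STATE At each drawn state $s$, estimate $(U-\cT U)(s)$ to within $2\zeta$ for all $U\in\cF$.
\STATE Deactivate every $U$ for which one of these estimates exceeds $3\zeta$.
\ENDFOR
\STATE Estimate each $V^{\pi_{U_i}}(s_0)$ to within $\varepsilon/4$ by rollouts of length $T_0$.
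\STATE \textbf{Output} the largest estimate as $\widehat V$ and the corresponding rule as $\widehat\pi$.
\end{algorithmic}
\end{algorithm}

\subsection{Main results}

\begin{theorem}\label{thm:upper}
For all $\xi\in[0,2)$, $K\ge1$ and $\varepsilon\in(0,H]$, Algorithm~\ref{alg} is an $\varepsilon$-planner whose budget $n$ satisfies
\[
\log n\le C\log A\,\Big(\frac{K}{\alpha^5}\log H+\frac1{\alpha^3}\log\frac H\varepsilon\Big).
\]
Anchors are not required.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Combining the two theorems gives the characterization in the abstract.

\begin{corollary}\label{cor}
Fix $\xi\in[1,2)$. There are positive constants $c_\xi,C_\xi,H_\xi$ such that, for all $H\ge H_\xi$, $2\le K\le\sqrt H$, $A\ge2$ and $0<\varepsilon\le H/9$,
\[
c_\xi\ \le\ \frac{\log N}{\log A\,\big(K\log H+\log(H/\varepsilon)\big)}\ \le\ C_\xi .
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, use \eqref{eq:lowerlog} with $1+\log(A-1)\ge\log A$ and with $\alpha^2H/K\ge H^{1/4}$, which holds for large $H$.
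\end{proof}

\begin{itemize}
\item \emph{No error floor.} The accuracy can be made arbitrarily small at a cost polynomial in $1/\varepsilon$, and the degree in $1/\varepsilon$ does not depend on $K$. Theorem~\ref{thm:upper} also covers $\xi<1$, but we claim optimality only for $\xi\ge1$.
\item \emph{The features need not be known.} By \eqref{eq:nu} below, one probability distribution overlaps every row of $P$ in mass at least $\alpha/K$. So Assumption~\ref{ass} also holds with a single constant feature and overlap $\alpha/K$. A planner that knows $K$ and $\xi$ but not $\phi$ therefore needs at most $(H^2/\varepsilon)^{C(K/\alpha)^5\log A}$ calls.
\end{itemize}

\paragraph{Comparison with \cite{SDMMS21}.}
The closest rates we know are those of Sekhari, Dann, Mohri, Mansour and Sridharan. They consider episodic MDPs of exact rank $d$ with unknown features, and compete with a given finite policy class $\Pi$. They prove an upper bound of the form $(AH)^{O(d)}\log|\Pi|/\varepsilon^2$, and a lower bound that is also exponential in $d$. In our setting the true kernel may have full rank, no policy class is supplied, and the benchmark is the optimal policy. The rate also differs, since $\log A$ and $\log H$ multiply in our exponent and add in theirs. Our lower bound holds for planners that know the features and have a generative model.

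\section{A glimpse of the proofs}

\begin{itemize}
\item \emph{Checkpoints are the only thing the model pays for.} The hard instance is a combination lock with hidden latent states, a device used in \cite{KAL16,SDMMS21}. Each row of the lock returns to a checkpoint with probability $\alpha$, which already supplies the required overlap. One feature can accommodate $L-1$ checkpoints, and the positions between checkpoints are free. A policy that knows the MDP can retry each segment about $\alpha^2H/K$ times, so segments can have length of order $\alpha^{-1}\log H$. A planner sees neither progress nor failure, and must guess all segments at once.

\item \emph{Value iteration without growth in depth.} We write each iterate as a sum of $O(\log H)$ nonnegative increments of geometrically decreasing size, where smaller increments are allowed deeper lookahead. A Bellman backup makes every increment deeper. To compensate, we subtract a shallow lower bound on its expectation, which makes the remainder smaller. All iterates stay below $V^\star$, so the remainder only has to shrink along the optimal policy. Monotone iterates with truncated increments were used for variance reduction in \cite{JKSW24}.

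\item \emph{Every failure to shrink is informative.} If an increment fails to shrink, it identifies states that the linear model predicts but the true kernel avoids. We keep this increment as a \emph{probe}, whose measured expectation sharpens all later lower bounds. The linear model has total mass only $K$ to be wrong about, so at most $O(K/\alpha^2)$ probes arise. Each adds depth $O(\alpha^{-3}\log H)$. Multilevel Monte Carlo \cite{Gil08,BJKK23} then evaluates the resulting formulas at a cost of $A^{O(1)}$ per level.
\end{itemize}

\section{Additional related literature}

For exact linear models with anchors, the minimax rate is due to \cite{YW19}, and \cite{CY20,WYF21} show that model-based planning attains it. Without anchors, see \cite{WGKS22,Kit23}. The guarantees under misspecification in \cite{YW19,CY20,JYWJ20,LSW20,WYF21} all contain a term that does not vanish with more data. The exponential lower bound of \cite{DKWY20} for approximately linear transitions uses an entrywise error, which is much weaker than the $\ell_1$ error considered here.

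Without structure, sparse sampling \cite{KMN02} has a cost independent of the number of states. The multilevel method of \cite{BJKK23} makes this cost polynomial in $1/\varepsilon$, with a degree that diverges as $\gamma\to1$. Rust's random grid \cite{Rus97} handles bounded transition densities, but must evaluate them. Theorem~\ref{thm:upper}, applied to Example~\ref{ex:density} with $K=1$, needs only samples. The algorithm of \cite{MFR24} is efficient under coverability \cite{XFBJK23}, provided that it is handed a class containing the optimal Q-function. Proposition~\ref{prop:list} constructs an approximate class of this kind from the simulator.

Low-rank corrections and approximate models have been used to accelerate value iteration over the whole state space \cite{Ber95,RWGF22}. For a Markov chain, positive overlap with a finite measure is a form of Doeblin's condition, which classically leaves only finitely many slow modes \cite{YK41}. The bound on the number of probes plays a similar role here. Our coverage lemma uses the splitting idea of \cite{Num78}.

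\section{Discussion}

A linear transition model removes the exponential dependence on the horizon as long as it captures any fixed fraction of each transition. When that fraction is at most one half, the price is a polynomial of degree $\Theta(K\log A)$. Three questions remain.
\begin{itemize}
\item \emph{Dependence on the overlap.} For $A\ge3$, the coefficient of $K\log A\log H$ in $\log N$ lies between the orders $\alpha^{-2}$ and $\alpha^{-5}$. We have not closed this gap.
\item \emph{Feature dimension close to the horizon.} The lower bound contains $\log(H/K)$ and the upper bound contains $\log H$. These differ in order when $K=H^{1-o(1)}$.
\item \emph{Computation.} Theorem~\ref{thm:upper} bounds only the number of calls. Algorithm~\ref{alg} enumerates $\cF$, and its running time is not polynomial in $H$.
\end{itemize}

\appendix

\section{Notations}

Logarithms are natural unless a base is shown. Inequalities, products and minima of functions or measures are pointwise, and $y_+=\max\{y,0\}$. We fix a deterministic optimal policy $\pi^\star$. For $F:\cS\times\cA\to\mathbb R$ we write
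\[
[F]_\star(s)=F(s,\pi^\star(s)),
\]
so that $V^\star=[r+\gamma PV^\star]_\star$.

For the upper bounds we may assume that the features span $\mathbb R^K$, since replacing $K$ by their rank only improves the statements. Choose pairs $x^1,\dots,x^K$ that maximize $|\det(\phi(x^1),\dots,\phi(x^K))|$; this is a barycentric spanner \cite{AK08}. By Cramer's rule, $\phi(x)=\sum_k\lambda_k(x)\phi(x^k)$ with known coefficients $|\lambda_k(x)|\le1$. Hence $\tP_x=\sum_k\lambda_k(x)\tP_{x^k}$. Define $P^\circ_x=\min\{P_x,\tP_x\}$ and $\nu=\sum_k\tP_{x^k}$. Then
\begin{equation}\label{eq:nu}
P^\circ_x\le P_x,\qquad P^\circ_x\le\tP_x\le\nu,\qquad P^\circ_x(\cS)\ge\alpha,\qquad\nu(\cS)=K .
\end{equation}

\section{Analysis of the hard instances (Proof of Theorem~\ref{thm:lower})}\label{app:lower}

In this appendix, $o(1)$ refers to $M\to\infty$ with all other parameters fixed, including the number of calls. It is uniform over algorithms.

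\subsection{Proof of Theorem~\ref{thm:lower}}

Since $\alpha^2H/K\ge4\ge1/(\gamma\tau)$, the integers in \eqref{eq:ell} satisfy $\ell\ge1$ and $\ell'\ge0$.

\paragraph{The instances satisfy Assumption~\ref{ass}.}
Take
\[
\psi_u=\frac1L\Big(\mu_u+\sum_{c\text{ a checkpoint}}\nu_{u,c}\Big)\quad(u<K),\qquad
\psi_K=\tfrac12(\delta_{\goal}+\delta_{\sink}).
\]
In both the null and the planted MDP, a row with feature $e_u$, $u<K$, dominates either $\alpha\mu_u$ or $\alpha\nu_{u,c}$ for some checkpoint $c$. The distribution $\psi_u$ dominates all of these, because $1/L\ge\alpha$. A row with feature $e_K$ is $\delta_{\goal}$ or $\delta_{\sink}$, and its overlap with $\psi_K$ is $1/2\ge\alpha$.

\paragraph{The planted value is large.}
Suppose that all members are distinct. Consider the policy that plays the key at each position $c<c_u$ and exits at $c_u$. The checkpoints cut its route into $(K-1)(L-1)\le K/\alpha$ segments. All have length $\ell$, except the last, which has length $\ell+\ell'$.

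Let $\sigma$ be the time needed to cross a segment of length $j$. Put $z=\mathbb E\gamma^\sigma$ and $y=(\gamma\tau)^j$. Conditioning on the first fall gives
\[
z=y+\gamma\alpha\,\frac{1-y}{1-\gamma\tau}\,z,
\qquad\text{so}\qquad
\frac1z=\frac{1-\gamma+\gamma\alpha y}{y(1-\gamma\tau)}\le1+\frac1{\alpha Hy},
\]
where we used $1-\gamma\tau\ge\alpha$. By \eqref{eq:ell}, $(\gamma\tau)^\ell\ge K/(\alpha^2H)$. Hence $1/z\le1+\alpha/K$ for a segment of length $\ell$, and $1/z\le(\gamma\tau)^{-\ell'}(1+\alpha/K)$ for the last one.

The crossing times are independent. The first move and the exits take $K$ further steps, and $\gamma^K\ge1-K/H\ge15/16$. Therefore
\begin{equation}\label{eq:value}
V^\star(s_0)\ge H\gamma^K(1+\alpha/K)^{-K/\alpha}(\gamma\tau)^{\ell'}\ge\frac H3(\gamma\tau)^{\ell'}\ge3\varepsilon .
\end{equation}

\paragraph{The two MDPs are hard to tell apart.}
Put $\rho=(A-1)^{-(K-1)(L-1)\ell-\ell'}\,\tau^{(K-1)\ell+\ell'}$.

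\begin{lemma}\label{lem:couple}
For any algorithm making at most $n$ calls, its runs on the null MDP and on the random planted MDP can be coupled to agree with probability at least $1-n\rho-o(1)$.
\end{lemma}

The proof is in Appendix~\ref{app:couple}. An $\varepsilon$-planner outputs $\widehat V\le\varepsilon$ with probability at least $2/3$ on the null MDP. By \eqref{eq:value}, it does so with probability at most $1/3+o(1)$ on the random planted MDP. Lemma~\ref{lem:couple} then gives $n\rho\ge1/3-o(1)$. Letting $M\to\infty$ proves \eqref{eq:lower}.

To obtain \eqref{eq:lowerlog}, write $X=\log(\alpha^2H/K)$ and $X'=\log(H/(9\varepsilon))$. We have $\log(1/(\gamma\tau))\le2\alpha+2/H\le3\alpha$. Since $\ell\ge1$, this gives $\ell\ge X/(6\alpha)$ and $\ell'+1\ge X'/(3\alpha)$. So for every integer $j\ge1$,
\[
j\ell+\ell'\ge\tfrac12(j\ell+\ell'+1)\ge\frac{jX}{12\alpha}+\frac{X'}{6\alpha}.
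\]
Apply this with $j=(K-1)(L-1)\ge K/(6\alpha)$ and with $j=K-1\ge K/2$, and use $\log(2/\xi)\ge\alpha$.

Finally, suppose that only the guarantee on $\widehat\pi$ holds. By \eqref{eq:value}, the expected return on the planted MDP is at least $\frac23\cdot2\varepsilon-o(1)$. Count the real transitions as calls. At most $(2n+1)h$ calls are made up to time $h\ge1$, and in the null MDP the real trajectory never reaches $\goal$. By Lemma~\ref{lem:couple} and dominated convergence, the expected return is at most
\[
\sum_h\gamma^h(2n+1)h\rho+o(1)\le(2n+1)H^2\rho+o(1).
\]
Hence $2n+1\ge\varepsilon/(H^2\rho)$. \qed

\subsection{Proof of Lemma~\ref{lem:couple}}\label{app:couple}

Give every call an independent coin that shows heads with probability $\tau$. In a row $\tau\nu_{u,c+1}+\alpha\nu_{u,\underline c}$, heads selects the first component. For $u<K$, a draw from $\nu_{u,c}$ picks a uniform index in $[M]$ and returns the member with that index. We modify the planted experiment twice.

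\emph{First modification.} A queried state is treated as a member of $(u,c)$ only if it was returned earlier by a draw from $\nu_{u,c}$. (If several positions qualify, use the earliest draw.) When all members are distinct, this changes nothing until the algorithm queries a member whose index has not been picked. In the modified experiment, these members are independent and uniform given the history. There are $O(M)$ of them, in blocks of size $M^3$. So the two experiments differ with probability $o(1)$.

\emph{Second modification.} A draw from $\nu_{u,c}$ returns a fresh uniform state of $\cB_u$, which is then recorded as a member of $(u,c)$. This can be coupled to agree with the previous experiment until an index is picked twice, an event of probability at most $n^2/M$.

In the last experiment, the answers have the same law as in the null MDP until an exit from $\cB_{K-1}$ returns $\goal$. We may therefore generate the null run first, independently of the keys and coins, and let the last experiment follow it up to that call.

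With probability $1-o(1)$, the null run returns no state of any block twice. Fix such a run and one of its exit calls from $\cB_{K-1}$. This call has at most one \emph{ancestry}: a chain of calls that starts at $s_0$ and ends with it, each made at the answer of the preceding one. The call can return $\goal$ only if the ancestry exists and every call in it uses a planted row. This has two consequences.
\begin{enumerate}
\item Each exit in the ancestry is made at position $c_u$. A position beyond the last checkpoint can be entered only from its predecessor, on heads. So the $\ell$ calls before each exit show heads, and in the last block the $\ell+\ell'$ calls before the exit do. This has probability at most $\tau^{(K-1)\ell+\ell'}$.
\item The positions along the ancestry are determined by the coins, and they include every position. Each key must equal the action taken at the first visit to its position. Given the coins, this has probability at most $(A-1)^{-(K-1)(L-1)\ell-\ell'}$.
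\end{enumerate}
So the call returns $\goal$ with probability at most $\rho$. A union bound over the $n$ calls completes the proof. \qed

\section{Analysis of the planner (Proof of Theorem~\ref{thm:upper})}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}

We use Proposition~\ref{prop:list} with the parameters \eqref{eq:par}, and the following lemma, proved in Appendix~\ref{app:cover}.

\begin{lemma}\label{lem:cover}
There is a measure $\varpi$ on $\cS$ of mass at most $(K+1)A^{h_0}$ such that $\sum_s(d_U(s)-\varpi(s))_+\le\eta/4$ for all $U\in\cF$.
\end{lemma}

\paragraph{The good event.}
The algorithm evaluates all formulas at $1+Rn_0$ states. At each such state, apply Proposition~\ref{prop:list}(c) with $\epsilon=\zeta/2$, repeat it $O(\log(ARn_0|\cF|))$ times, and take medians. By the inequalities of Chebyshev and Hoeffding, with probability at least $8/9$ all estimates of $U(s)$ and $P_{s,a}U$ are within $\zeta$. The estimates of $(U-\cT U)(s)$ are then within $2\zeta$.

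Truncating a rollout at $T_0$ changes its mean by at most $\varepsilon/8$. So $O(H^2\varepsilon^{-2}\log R)$ rollouts per policy make all final estimates accurate to $\varepsilon/4$, with probability at least $8/9$.

Let $\cE_U=\{s:(U-\cT U)(s)>5\zeta\}$. By the choice of $n_0$, with probability at least $8/9$ the following holds for every round $i$ and every $U$: if $d_{U_i}(\cE_U)>\eta/(4R)$, then round $i$ draws a state of $\cE_U$.

We work on the intersection of these three events, which has probability at least $2/3$. Since $U^\star-\cT U^\star\le\zeta$, the formula $U^\star$ stays active. A formula $U$ is deactivated whenever a state of $\cE_U$ is drawn. Consequently
\begin{equation}\label{eq:good}
U_i(s_0)\ge V^\star(s_0)-3\zeta,\qquad d_{U_j}(\cE_{U_i})\le\frac{\eta}{4R}\quad\text{for all }j<i .
\end{equation}

\paragraph{Some round has few violations.}
Suppose that $d_{U_i}(\cE_{U_i})>\eta$ for all $i\le R$. Put $d_i^\circ=\min\{d_{U_i},\varpi\}$ and $\bar d_i=\max_{j\le i}d_j^\circ$, with $\bar d_0=0$. Lemma~\ref{lem:cover} and \eqref{eq:good} give
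\[
\bar d_i(\cS)-\bar d_{i-1}(\cS)\ge d_i^\circ(\cE_{U_i})-\sum_{j<i}d_{U_j}(\cE_{U_i})>\frac{3\eta}4-\frac\eta4=\frac\eta2 .
\]
Then $\bar d_R(\cS)>R\eta/2\ge\varpi(\cS)$, which contradicts $\bar d_R\le\varpi$. So some $U=U_i$ has $d_U(\cE_U)\le\eta$.

\paragraph{That round gives a good policy.}
At any state $s$, the expectation of $r(s,a)+\gamma P_{s,a}U$ under $a\sim\pi_U(s)$ is at least $(\cT U)(s)-\zeta$. Also $U-\cT U\le H$. Telescoping along a trajectory of $\pi_U$ yields
\begin{align*}
U(s_0)-V^{\pi_U}(s_0)&=\sum_{h\ge0}\gamma^h\,\mathbb E\big[U(s_h)-r(s_h,a_h)-\gamma P_{s_h,a_h}U\big]\\
&\le6\zeta H+HT_0\,d_U(\cE_U)+\gamma^{T_0}H^2\le6\zeta H+\frac\varepsilon4 .
\end{align*}
With \eqref{eq:good}, we get $V^\star(s_0)-V^{\pi_U}(s_0)\le9\zeta H+\varepsilon/4=\varepsilon/2$. The final selection therefore returns an $\varepsilon$-optimal rule, and $|\widehat V-V^\star(s_0)|\le3\varepsilon/4$.

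\paragraph{The budget.}
Each of $A$, $K$, $H$, $1/\zeta$, $T_0$, $1/\eta$, $A^{h_0}$ and $\log|\cF|$ is $e^{O(E)}$, and hence so are $R$ and $n_0$. The number of calls is bounded by a fixed polynomial in these quantities and in the cost from Proposition~\ref{prop:list}(c). It is thus $e^{O(E)}$. Substituting $\zeta=\varepsilon/(36H)$ into $E$ gives the stated bound. \qed

\subsection{Proof of Proposition~\ref{prop:list}}

We first build $U^\star$ with full knowledge of the MDP. We then let $\cF$ consist of all formulas that this construction could have produced.

\paragraph{Step 1: lower bounds from probes.}
A list of \emph{probes} is a list of functions $f_1,\dots,f_p:\cS\to[0,1]$. For $I\subseteq[p]$ put $f_I=\prod_{i\in I}f_i$, with $f_\emptyset=1$. A \emph{table} $v$ assigns to every $I\subseteq[p]$ a vector $v_I\in[0,1]^K$ whose entries are multiples of $\alpha/(8K)$. It defines the function
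\begin{equation}\label{eq:g}
g^v(x)=\max_{I\subseteq[p]}\Big(\frac{7\alpha}8-\lambda(x)^\top v_I-\sum_{i\in I}(1-P_xf_i)\Big)_+ .
\end{equation}
Given $D:\cS\to[0,1]$, let $v_I$ be the vector $\big(\tP_{x^k}((1-D)f_I)\big)_{k\le K}$ rounded down to this grid, and write $g_D$ for the resulting $g^v$. Since $|\lambda_k(x)|\le1$,
\begin{equation}\label{eq:round}
\big|\lambda(x)^\top v_I-\tP_x((1-D)f_I)\big|\le\alpha/8 .
\end{equation}
Note that $g_D$ depends on $D$ only through its table, so it can be evaluated without evaluating $D$.

Along with the probes we maintain a set $I(s)\subseteq[p]$ for each state. Initially there are no probes. Say that $D$ is \emph{informative at $s$} if, for $x=(s,\pi^\star(s))$,
\begin{equation}\label{eq:inf}
P_xD\ge1-\frac{\alpha^2}{16}\qquad\text{and}\qquad\tP_x\big((1-D)f_{I(s)}\big)\ge\frac\alpha4 .
\end{equation}
Call $D$ \emph{new} if the states at which it is informative have $\nu$-mass at least $\alpha/2$. To \emph{append} a new $D$ is to set $f_{p+1}=D$ and to add $p+1$ to $I(s)$ at each of these states. Put $q=1-\alpha^3/32$.

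\begin{lemma}\label{lem:probe}
Consider any list obtained by successively appending new functions, and any $D:\cS\to[0,1]$.
\begin{enumerate}
\item[(a)] $0\le g_D\le PD$.
\item[(b)] The list has length $p\le8K/\alpha^2$.
\item[(c)] If $D$ is not new, then $P[PD-g_D]_\star\le q$ at every state-action pair.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:probe}.

\paragraph{Step 2: the construction.}
Put
\[
m=\lceil32\alpha^{-3}\log(2H^2)\rceil,\qquad T=\lceil H\log(2H)\rceil,
\]
so that $q^m\le1/(2H^2)$ and $\gamma^T\le1/(2H)$. We proceed in \emph{passes}. Between passes we hold the probes, a function $W$ and a number $b$, with the invariant
\begin{equation}\label{eq:inv}
V^\star-b\le W\le V^\star .
\end{equation}
Initially $W=0$ and $b=H$.

A pass sets $b_j=bq^{j-1}$ for $j\ge1$, and defines functions $V_{t,j}$ for $0\le j\le m$, starting from $V_{0,j}=W$. For $t=0,\dots,T-1$ it forms the normalized increments
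\[
D_{t,j}=(V_{t,j}-V_{t,j-1})/b_j,\qquad 1\le j\le m .
\]
If one of them is new, it is appended and the pass is \emph{interrupted}, leaving $W$ and $b$ unchanged. Otherwise put $g_{t,j}=g_{D_{t,j}}$ and, for $0\le j\le m$,
\begin{equation}\label{eq:Q}
Q_{t,j}=r+\gamma PV_{t,j}+\gamma\sum_{i=j+1}^mb_i\,g_{t,i},\qquad
Y_{t,j}(s)=\min\Big\{H,\max_aQ_{t,j}(s,a)\Big\}.
\end{equation}
Then set $V_{t+1,0}=W$ and, for $0\le j<m$,
\begin{equation}\label{eq:V}
V_{t+1,j+1}=\operatorname{median}\big\{V_{t+1,j},\ \cT Y_{t,j},\ V_{t+1,j}+b_{j+1}\big\}.
\end{equation}
If all $T$ iterations are carried out, the pass is \emph{completed}, and $(W,b)$ is replaced by $(V_{T,m},b/H)$.

By \eqref{eq:V}, every $D_{t,j}$ takes values in $[0,1]$, and
\begin{equation}\label{eq:between}
V_{t+1,j}\le V_{t+1,j+1}\le\max\{V_{t+1,j},\cT Y_{t,j}\}.
\end{equation}
Hence all $V_{t,j}$ and $Y_{t,j}$ take values in $[0,H]$. These range statements remain true if the $g_{t,j}$ are defined by arbitrary tables.

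\paragraph{Step 3: a completed pass preserves the invariant.}
We first show by induction on $t$ that $V_{t,m}\le V^\star$. By Lemma~\ref{lem:probe}(a),
\begin{equation}\label{eq:diff}
Q_{t,j}-Q_{t,j-1}=\gamma b_j(PD_{t,j}-g_{t,j})\ge0 .
\end{equation}
If $V_{t,m}\le V^\star$, it follows that $Q_{t,j}\le Q_{t,m}\le r+\gamma PV^\star$ for all $j$. So the cap at $H$ in \eqref{eq:Q} has no effect, $Y_{t,j}\le V^\star$ and $\cT Y_{t,j}\le V^\star$. Now \eqref{eq:between} gives $V_{t+1,m}\le V^\star$.

For the other direction, fix $t$ and define
\[
Z_j=\big[r+\gamma P[Q_{t,j}]_\star\big]_\star,\qquad0\le j\le m .
\]
Then $Z_j\le\cT Y_{t,j}\le V^\star$. No $D_{t,j}$ is new, so \eqref{eq:diff} and Lemma~\ref{lem:probe}(c) give
\begin{equation}\label{eq:Z}
Z_j-Z_{j-1}\le\gamma^2qb_j\le b_{j+1},\qquad 1\le j\le m .
\end{equation}
We claim that $V_{t+1,j+1}\ge Z_j$ for $0\le j<m$. By \eqref{eq:V},
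\[
V_{t+1,j+1}\ge\min\{\cT Y_{t,j},\,V_{t+1,j}+b_{j+1}\},
\]
so it suffices to check that $V_{t+1,j}+b_{j+1}\ge Z_j$. For $j=0$ this is $W+b\ge V^\star\ge Z_0$. For $j\ge1$ it follows from the claim for $j-1$ and \eqref{eq:Z}.

In particular, $V_{t+1,m}\ge Z_{m-1}\ge Z_m-bq^m$. The function $Z_m$ is obtained from $V_{t,m}$ by two Bellman backups under $\pi^\star$. Hence
\[
\|V^\star-V_{t+1,m}\|_\infty\le\gamma^2\|V^\star-V_{t,m}\|_\infty+bq^m .
\]
Iterating gives $\|V^\star-V_{T,m}\|_\infty\le\gamma^{2T}b+Hbq^m\le b/H$. This is \eqref{eq:inv} for the new pair $(W,b)$.

We stop after $J_0=\lceil\log(H/\zeta)/\log H\rceil$ completed passes and let $U^\star$ be the final $W$. Then $V^\star-\zeta\le U^\star\le V^\star$. By Lemma~\ref{lem:probe}(b), at most $p_0=\lfloor8K/\alpha^2\rfloor$ passes are interrupted. The total number of passes is therefore at most $J=J_0+p_0$, and
\begin{equation}\label{eq:mJ}
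mJ\log A=O(E).
\end{equation}

\paragraph{Step 4: the list.}
The formula for $U^\star$ is determined by its tables and its \emph{shape}. The shape records, for each pass, either that it was completed or the index $(t,j)$ of the increment that was appended. Let $\cF$ consist of the formulas given by \eqref{eq:g}, \eqref{eq:Q} and \eqref{eq:V}, over all choices of tables and all shapes that end with the $J_0$-th completed pass and have at most $p_0$ interruptions. This list is specified without knowledge of $P$, $\tP$ or $\pi^\star$. It contains $U^\star$, which proves (a).

There are at most $(Tm+1)^J=e^{O(mJ)}$ shapes. Each uses at most $JTm$ tables. A table has at most $2^{p_0}K$ entries, each with at most $9K/\alpha$ possible values. So
\[
\log|\cF|\le J\log(Tm+1)+JTm\,2^{p_0}K\log(9K/\alpha)=e^{O(E)},
\]
which proves (b).

\paragraph{Step 5: evaluation.}
Fix a shape, and let $\omega$ range over the choices of tables. Every function in the construction is then a family $u=(u^\omega)$. Say that $u$ \emph{has weight} $w>0$ if, for every point $z$ of its domain and every $\epsilon>0$, at most $w^4/\epsilon^3$ calls in total give estimates of all the $u^\omega(z)$, each with root mean square error at most $\epsilon$. A family of weight $w$ also has every larger weight.

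\begin{lemma}\label{lem:weight}
\begin{enumerate}
\item[(a)] Let $u^\omega(z)=F^\omega(z;u_1^\omega(z_1),\dots,u_k^\omega(z_k))$, where the points $z_i$ are determined by $z$. Suppose that $F^\omega$ is known and is $L_i$-Lipschitz in its $i$-th numerical argument. If $u_i$ has weight $w_i$, then $u$ has weight $\sum_iL_i^{3/4}w_i$.
\item[(b)] If a family $u$ on $\cS$ has weight $w$ and $|u^\omega|\le w^{4/3}$ for all $\omega$, then $Pu$ has weight $11w$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:weight}. Between passes we maintain a number $B\ge H$, depending only on the shape, such that $W$ has weight $B$ and the probes have weights $w(f_i)\ge1$ with
\[
b^{3/4}\sum_iw(f_i)\le B .
\]
Initially $B=H$. Within a pass, we claim that $V_{t,j}$ has weight
\[
w_j=mB\,(250A^2)^j\qquad\text{for every }t .
\]
This is clear when $t=0$ or $j=0$. Assume it for level $j$ and all $t$.

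By \eqref{eq:g}, the sum in \eqref{eq:Q} is a known function of $x$ and the numbers $P_xf_i$, and it is $mb$-Lipschitz in each of them. By Lemma~\ref{lem:weight}, $Q_{t,j}$ has weight
\[
11w_j+11(mb)^{3/4}\sum_iw(f_i)\le22w_j .
\]
Then $Y_{t,j}$ has weight $22Aw_j$, and $\cT Y_{t,j}$ has weight $242A^2w_j$. The right side of \eqref{eq:V} is $1$-Lipschitz in each of $V_{t+1,j}$ and $\cT Y_{t,j}$. So $V_{t+1,j+1}$ has weight $(1+242A^2)w_j\le w_{j+1}$, which proves the claim.

If the pass is completed, the new $W$ has weight $w_m$, and $b$ decreases. If it is interrupted, the new probe $D_{t,j}$ has weight $2b_j^{-3/4}w_m\ge1$. Since $q\ge1/2$, this weight times $b^{3/4}$ is at most $2^{m+1}w_m$. In both cases we may replace $B$ by
\[
B+2^{m+1}w_m\le(2000A^2)^mB .
\]
So the final family $U$ has weight $H(2000A^2)^{mJ}$, which is $e^{O(E)}$ by \eqref{eq:mJ}. By Lemma~\ref{lem:weight}(b), the same holds for $PU$. Summing the calls over the $A$ actions and the $e^{O(E)}$ shapes proves (c). \qed

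\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

Let $\mathsf P(s,s')=\sum_aP(s'|s,a)$ and
\[
\varpi=\sum_{i=0}^{h_0-1}(\delta_{s_0}+\nu)\mathsf P^i .
\]
The rows of $\mathsf P$ sum to $A\ge2$, so $\varpi(\cS)\le(K+1)A^{h_0}$.

Run any stationary policy from $s_0$. If $h<h_0$, the law of $s_h$ is at most $\delta_{s_0}\mathsf P^h\le\varpi$. For $h\ge h_0$, mark each transition $x\to s'$ with probability $P^\circ_x(s')/P_x(s')$. By \eqref{eq:nu}, given the past, a transition is marked with probability at least $\alpha$. It is marked and lands at $s'$ with probability at most $\nu(s')$.

So for $i<h_0$, the law of $s_h$ restricted to the event that the transition into $s_{h-i}$ is marked is at most $\nu\mathsf P^i$. None of these $h_0$ events occurs with probability at most $(1-\alpha)^{h_0}\le\eta/4$. The law of $s_h$ therefore exceeds $\varpi$ by total mass at most $\eta/4$. Averaging over $h$ and using the convexity of $y\mapsto y_+$ proves the lemma. \qed

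\subsection{Proof of Lemma~\ref{lem:probe}}\label{app:probe}

(a) Fix $x$ and $I$. Using \eqref{eq:nu} and $1-f_I\le\sum_{i\in I}(1-f_i)$, we get
\[
P_xD\ge P_x^\circ(Df_I)=P_x^\circ f_I-P_x^\circ((1-D)f_I)
\ge\alpha-\sum_{i\in I}(1-P_xf_i)-\tP_x((1-D)f_I).
\]
By \eqref{eq:round}, the right side is at least the expression in parentheses in \eqref{eq:g}. Since also $P_xD\ge0$, part (a) follows.

(b) Fix $s$ and let $x=(s,\pi^\star(s))$. The number $\tP_xf_{I(s)}$ starts at $1$ and stays nonnegative. By \eqref{eq:inf}, it drops by at least $\alpha/4$ whenever $I(s)$ grows. Hence $|I(s)|\le4/\alpha$. Each appended function enlarges $I(s)$ on a set of $\nu$-mass at least $\alpha/2$, so
\[
\frac{p\alpha}2\le\sum_s\nu(s)|I(s)|\le\frac{4K}\alpha .
\]

(c) Let $s$ be a state at which $D$ is not informative, and let $x=(s,\pi^\star(s))$. We show that
\begin{equation}\label{eq:shrink}
P_xD-g_D(x)\le1-\alpha^2/16 .
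\end{equation}
This is immediate if the first condition in \eqref{eq:inf} fails. Suppose that the second fails. Every $i\in I(s)$ satisfies $1-P_xf_i\le\alpha^2/16$, and $|I(s)|\le4/\alpha$. Taking $I=I(s)$ in \eqref{eq:g} and using \eqref{eq:round} gives
\[
g_D(x)\ge\frac{7\alpha}8-\Big(\frac\alpha4+\frac\alpha8\Big)-\frac\alpha4=\frac\alpha4,
\]
and \eqref{eq:shrink} follows.

Since $D$ is not new, the states at which it is informative have $\nu$-mass less than $\alpha/2$. By \eqref{eq:nu}, every row of $P$ puts mass at least $\alpha/2$ on the other states. The function $[PD-g_D]_\star$ satisfies \eqref{eq:shrink} on those states and is at most $1$ everywhere. Its expectation under any row is thus at most $1-\alpha^3/32=q$. \qed

\subsection{Proof of Lemma~\ref{lem:weight}}\label{app:weight}

(a) Put $w_i'=L_i^{3/4}w_i$ and $w=\sum_iw_i'$, omitting arguments with $L_i=0$. Estimate $u_i(z_i)$ with error $\epsilon_i=\epsilon w_i'/(wL_i)$ and apply $F^\omega$. By the triangle inequality in $L^2$, the error is at most $\sum_iL_i\epsilon_i=\epsilon$. The number of calls is at most
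\[
\sum_i\frac{w_i^4}{\epsilon_i^3}=\sum_i\frac{w_i'w^3}{\epsilon^3}=\frac{w^4}{\epsilon^3}.
\]

(b) Dividing $u$ by $w^{4/3}$, we may assume that $w=1$ and $|u^\omega|\le1$. If $\epsilon\ge1$, return $0$. Otherwise let $k=\lceil\log_2(2/\epsilon)\rceil$. Let $\widehat u_i$ denote the estimator of $u$ with error $2^{-i}$, which uses at most $8^i$ calls, and take $\widehat u_0=0$.

To estimate $P_xu$, for each $1\le i\le k$ average $27\cdot6^{k-i}$ independent copies of
\[
\widehat u_i(s')-\widehat u_{i-1}(s'),\qquad s'\sim P_x,
\]
and add the $k$ averages. Fix $\omega$. The means telescope, so the bias is at most $2^{-k}$. A copy at level $i$ has second moment at most $9\cdot4^{-i}$, so the variance is at most
\[
\sum_{i=1}^k\frac{9\cdot4^{-i}}{27\cdot6^{k-i}}\le4^{-k}.
\]
The mean square error is thus at most $2\cdot4^{-k}\le\epsilon^2$.

A copy at level $i$ takes at most $2\cdot8^i$ calls, and these serve all $\omega$ at once. Since $2^k\le4/\epsilon$, the total is at most
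\[
\sum_{i=1}^k54\cdot6^{k-i}8^i\le216\cdot8^k\le11^4/\epsilon^3 .
\]
This completes the proof. \qed

\section{Policies stored as tables (Proof of Proposition~\ref{prop:floor})}\label{app:floor}

The states are $s_0$, the set $[M]$, and an absorbing state $\goal$. The reward is $1$ at $\goal$ and $0$ elsewhere. The feature is $e_2$ at $\goal$ and $e_1$ elsewhere. Let $\mu$ be uniform on $[M]$ and let $\beta=\min\{\xi/2,1/H\}$.

Each $s\in[M]$ has an independent uniform key in $\{1,2\}$. Playing the key moves according to $\beta\delta_{\goal}+(1-\beta)\mu$. All other pairs with feature $e_1$ move according to $\mu$. Assumption~\ref{ass} holds with $\psi_1=\mu$ and $\psi_2=\delta_{\goal}$.

Suppose that a policy plays the key with probability $y$ on average over $[M]$. Its average value $\bar V$ over $[M]$ solves $\bar V=\gamma\big(y\beta H+(1-y\beta)\bar V\big)$. With $z=\gamma\beta H\le1$, its value at $s_0$ is therefore
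\[
\gamma H\,\frac{zy}{1+zy},
\]
which is increasing and concave in $y$.

The keys of unqueried states remain uniform given the data, so the output policy has $\mathbb Ey\le3/4$. By Jensen's inequality, its expected loss, averaged over the keys, is at least
\[
\gamma H\Big(\frac z{1+z}-\frac{3z/4}{1+3z/4}\Big)\ge\frac{\gamma Hz}{14}\ge\frac{\gamma^2}{28}\min\{\xi H^2,H\}.
\]
Some choice of keys attains at least this average. \qed

\begin{thebibliography}{SDMMS21}

\bibitem[AK08]{AK08} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 2008.

\bibitem[BJKK23]{BJKK23} C.~Beck, A.~Jentzen, K.~Kleinberg and T.~Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.

\bibitem[Ber95]{Ber95} D.~Bertsekas. Generic rank-one corrections for value iteration in Markovian decision problems. \emph{Operations Research Letters}, 1995.

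\bibitem[CY20]{CY20} Q.~Cui and L.~Yang. Is plug-in solver sample-efficient for feature-based reinforcement learning? \emph{NeurIPS}, 2020.

\bibitem[DKWY20]{DKWY20} S.~Du, S.~Kakade, R.~Wang and L.~Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.

\bibitem[Gil08]{Gil08} M.~Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 2008.

\bibitem[JKSW24]{JKSW24} Y.~Jin, I.~Karmarkar, A.~Sidford and J.~Wang. Truncated variance reduced value iteration. arXiv:2405.12952, 2024.

\bibitem[JYWJ20]{JYWJ20} C.~Jin, Z.~Yang, Z.~Wang and M.~Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.

\bibitem[KAL16]{KAL16} A.~Krishnamurthy, A.~Agarwal and J.~Langford. PAC reinforcement learning with rich observations. \emph{NeurIPS}, 2016.

\bibitem[Kit+23]{Kit23} T.~Kitamura et al. Regularization and variance-weighted regression achieves minimax optimality in linear MDPs: theory and practice. \emph{ICML}, 2023.

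\bibitem[KMN02]{KMN02} M.~Kearns, Y.~Mansour and A.~Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning}, 2002.

\bibitem[LSW20]{LSW20} T.~Lattimore, C.~Szepesv\'ari and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.

\bibitem[MFR24]{MFR24} Z.~Mhammedi, D.~Foster and A.~Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.

\bibitem[Num78]{Num78} E.~Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 1978.

\bibitem[Rus97]{Rus97} J.~Rust. Using randomization to break the curse of dimensionality. \emph{Econometrica}, 1997.

\bibitem[RWGF22]{RWGF22} A.~Rakhsha, A.~Wang, M.~Ghavamzadeh and A.-m.~Farahmand. Operator splitting value iteration. \emph{NeurIPS}, 2022.

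\bibitem[SDMMS21]{SDMMS21} A.~Sekhari, C.~Dann, M.~Mohri, Y.~Mansour and K.~Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. \emph{NeurIPS}, 2021.

\bibitem[WGKS22]{WGKS22} G.~Weisz, A.~Gy\"orgy, T.~Kozuno and C.~Szepesv\'ari. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. \emph{NeurIPS}, 2022.

\bibitem[WYF21]{WYF21} B.~Wang, Y.~Yan and J.~Fan. Sample-efficient reinforcement learning for linearly-parameterized MDPs with a generative model. \emph{NeurIPS}, 2021. arXiv:2105.14016.

\bibitem[XFBJK23]{XFBJK23} T.~Xie, D.~Foster, Y.~Bai, N.~Jiang and S.~Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.

\bibitem[YK41]{YK41} K.~Yosida and S.~Kakutani. Operator-theoretical treatment of Markoff's process and mean ergodic theorem. \emph{Annals of Mathematics}, 1941.

\bibitem[YW19]{YW19} L.~Yang and M.~Wang. Sample-optimal parametric Q-learning using linearly additive features. \emph{ICML}, 2019.

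\end{thebibliography}

\end{document}
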